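# A partial-fraction proof of Funahashi's theorem on neural networks and Bayes decision theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funahashi (1998) proved that ideal learning drives a three-layer logistic network with $2n$ or more hidden units to the a posteriori probability of a two-category Gaussian problem in $R^n$. We give a shorter, self-contained proof of the full theorem. Its core is one partial-fraction identity, which writes a network with two hidden units as a product of two factors. One factor tends to 1 and the other to a prescribed polynomial of degree at most two. The sigmoid function is never differentiated, no remainder is estimated, and no cases are distinguished.

*Keywords:* Three-layer neural network; A posteriori probability; Bayes discriminant function; Gaussian density; Partial fractions

## 1. Introduction

The output of a network trained for classification is commonly read as a probability. Ruck et al. (1990) supported this reading by showing that the mean-squared error differs by a constant from the squared distance to the a posteriori probability (see also White, 1989). Funahashi (1998, Theorem 4) showed that, for two Gaussian categories in $R^n$, this distance tends to zero under ideal learning as soon as there are $2n$ hidden units. Ito and Srinivasan (2003, 2005) pursued smaller hidden layers and more categories, allowing direct connections from input to output.

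The difficulty in the theorem is to approximate a quadratic polynomial with a fixed number of units. The established method extracts powers of the variable from a Taylor expansion of the sigmoid. Funahashi uses it, crediting Toda et al. (1991) and Kreinovich (1991), and it also underlies the later constructions of Rolnick and Tegmark (2018) and De Ryck et al. (2021). We consider two questions:

1. Can an exact identity replace the expansion and its remainder?
2. Can a single formula produce the linear and quadratic terms together?

Both answers are affirmative. We use the known fact that a combination of logistic units with a common input weight is a rational function of an exponential (cf. Williamson and Bartlett, 1992; Helmke and Williamson, 1993). Passing from algebraic to exponential polynomials is also a familiar device, applied to networks by Ritter (1999). Our contribution is to combine these into Eq. (8) below, which uses only two units per dimension and replaces both of Funahashi's lemmas. Sections 2 and 3 contain the standard reductions, as in his paper, with proofs. The only theorems we assume are the diagonalization of real symmetric matrices and dominated convergence.

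## 2. Three-layer networks and a posteriori probabilities

Let the categories $\omega_1,\omega_2$ have positive a priori probabilities $p(\omega_i)$ and positive densities $p(x|\omega_i)$ on $R^n$. Put

$$f_i(x)=p(\omega_i)p(x|\omega_i),\qquad p(x)=f_1(x)+f_2(x),\qquad \eta(x)=p(\omega_1|x)=\frac{f_1(x)}{p(x)}.$$

Let $\sigma(t)=1/(1+e^{-t})$. A three-layer network with $N$ hidden units and one output unit computes

$$F(x,w)=\sigma\Big(\tau+\sum_{j=1}^{N}c_j\,\sigma(v_j\cdot x+\theta_j)\Big),\tag{1}$$

where $w$ collects the parameters $v_j\in R^n$ and $c_j,\theta_j,\tau\in R$. With teacher signal 1 for $\omega_1$ and 0 for $\omega_2$, the mean-squared error for infinitely many samples is

$$E_a(w)=\int_{R^n}\big[(F(x,w)-1)^2f_1(x)+F(x,w)^2f_2(x)\big]\,dx.$$

The squared distance from the network to the a posteriori probability is

$$e^2(w)=\int_{R^n}[F(x,w)-\eta(x)]^2p(x)\,dx.$$

Multiplying the identity $\eta(F-1)^2+(1-\eta)F^2=(F-\eta)^2+\eta(1-\eta)$ by $p$ and integrating gives the formula of Ruck et al. (1990):

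$$E_a(w)=e^2(w)+C,\qquad C=\int_{R^n}\eta(1-\eta)\,p\,dx.\tag{2}$$

The constant $C$ is finite and does not involve $w$.

## 3. The Bayes discriminant function

The discriminant function $g=\log(f_1/f_2)$ satisfies

$$\sigma(g(x))=\frac{1}{1+f_2(x)/f_1(x)}=\eta(x).\tag{3}$$

Suppose that $p(x|\omega_i)$ is the Gaussian density with mean $m_i$ and covariance matrix $\Sigma_i$. Then $\log f_i(x)$ equals $-\frac12(x-m_i)^T\Sigma_i^{-1}(x-m_i)$ plus a constant. Hence $g(x)=x^TAx+b\cdot x+c$ for some $b\in R^n$ and $c\in R$, where $A=\frac12(\Sigma_2^{-1}-\Sigma_1^{-1})$ is symmetric. Let $u_1,\dots,u_n$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Then

$$g(x)=c+\sum_{i=1}^n q_i(u_i\cdot x),\qquad q_i(t)=\lambda_it^2+(b\cdot u_i)\,t.\tag{4}$$

## 4. Approximation of the a posteriori probability for two Gaussian categories

### 4.1. From two hidden units to the main theorem

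Each summand in Eq. (4) is handled by the following proposition, which is proved in Section 4.2.

**Proposition 1.** *Let $q(t)=\lambda t^2+\mu t+\nu$ have arbitrary real coefficients. For $h>0$, define*

$$q_h(t)=\frac{6\lambda}{h^2}+6\,q\Big(-\frac2h\Big)\,\sigma(-ht)-3\,q\Big(-\frac3h\Big)\,\sigma(\log2-ht).\tag{5}$$

*Then $q_h(t)\to q(t)$ as $h\to0$, for every $t\in R$.*

**Theorem 1. (Main Theorem; Funahashi, 1998)** *Let two categories have Gaussian densities on $R^n$, and let the network (1) have $N\ge2n$ hidden units. Suppose that learning is ideal, meaning that the successive weights $w_k$ satisfy $E_a(w_k)\to\inf_wE_a(w)$. Then*

$$\int_{R^n}[F(x,w_k)-p(\omega_1|x)]^2p(x)\,dx\longrightarrow0.$$

**Proof.** Let $q_{i,h}$ be the function (5) formed from $q_i$, and put

$$F_h(x)=\sigma\Big(c+\sum_{i=1}^nq_{i,h}(u_i\cdot x)\Big).$$

This is a network of the form (1): each $i$ uses two hidden units, the constant terms add up to $\tau$, and the other $N-2n$ units receive $c_j=0$.

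By Proposition 1 and Eqs. (3) and (4), $F_h(x)\to\sigma(g(x))=\eta(x)$ for every $x$ as $h\to0$. Since $(F_h-\eta)^2p\le p$, dominated convergence gives $\int(F_h-\eta)^2p\,dx\to0$. Thus $\inf_we^2(w)=0$. By Eq. (2), $\inf_wE_a(w)=C$, and therefore $e^2(w_k)=E_a(w_k)-C\to0$. *q.e.d.*

### 4.2. Proof of the proposition

Let $P(s)=6\,q((s-1)/h)$. This polynomial has degree at most two, and its coefficient of $s^2$ is $6\lambda/h^2$. Hence

$$\frac{P(s)}{(s+1)(s+2)}=\frac{6\lambda}{h^2}+\frac{P(-1)}{s+1}-\frac{P(-2)}{s+2}.\tag{6}$$

Indeed, after the denominators are cleared, the two sides have the same coefficient of $s^2$ and agree at $s=-1$ and $s=-2$. Now put $s=e^{ht}$, so that

$$\frac1{s+1}=\sigma(-ht),\qquad\frac1{s+2}=\frac12\,\sigma(\log2-ht).\tag{7}$$

The right side of Eq. (6) becomes $q_h(t)$. Therefore

$$q_h(t)=\frac{6}{(e^{ht}+1)(e^{ht}+2)}\cdot q\Big(\frac{e^{ht}-1}{h}\Big).\tag{8}$$

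As $h\to0$, the first factor tends to 1. The second tends to $q(t)$, because $(e^{ht}-1)/h\to t$. *q.e.d.*

The proof of Theorem 1 is now complete.

### 4.3. Relationship to earlier proofs

After the diagonalization (4), Funahashi's argument requires four steps:

1. separating zero from nonzero eigenvalues, and completing the square for the latter;
2. approximating $t$, by a lemma quoted from Funahashi (1990);
3. approximating $t^2$, by choosing a point where the second derivative of the sigmoid is nonzero, adding two Taylor expansions to cancel their first-order terms, and controlling the remainder on compact sets;
4. passing from approximation on compact sets to the weighted $L^2$-distance on $R^n$, a step left implicit in his paper.

Eq. (8) replaces the first three steps. In both constructions the output weights grow like $h^{-2}$ when the input weights have size $h$. A Taylor argument must therefore show that the divergent terms cancel and that the remainder is $o(h^2)$. In Eq. (8) both factors converge, so neither task arises. The fourth step reduces to dominated convergence, a routine saving that is also available to the older construction.

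Direct connections from input to output, as in the networks of Ito and Srinivasan, allow the first-order Taylor term to be subtracted without a second unit. This saves units, and we do not claim that $2n$ is the least possible number. As a route to Theorem 1, however, it keeps the second-order expansion of step 3, and it needs step 2 to simulate the direct connections within the architecture (1).

Our argument is specific to the logistic sigmoid, which is the sigmoid of Funahashi's main theorem. It does not reprove his auxiliary results for general $C^2$-sigmoids.

**Remark.** The same proof works in any degree. If $\deg q\le d$ and $s=e^{ht}$, then

$$\frac{(d+1)!}{(s+1)(s+2)\cdots(s+d)}\cdot q\Big(\frac{s-1}{h}\Big)\longrightarrow q(t)\qquad(h\to0).$$

By partial fractions, the left side is a constant plus a linear combination of the $d$ functions $1/(s+j)=\sigma(\log j-ht)/j$. So the conclusion of Theorem 1 holds for any positive densities with $g(x)=c+\sum_{i=1}^rq_i(u_i\cdot x)$, where the $u_i$ are arbitrary vectors and the $q_i$ are polynomials of degree at most $d_i$, provided that $N\ge d_1+\dots+d_r$.

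## 5. Summary

We have reproved Funahashi's main theorem with its hypotheses, architecture and number of hidden units unchanged. The proof has two parts.

1. By the identity (8), every polynomial of degree at most two in one variable is a pointwise limit of affine combinations of two logistic units with explicit weights.
2. One such pair for each principal axis of the discriminant function gives networks that converge boundedly to the a posteriori probability. Every sequence of networks that minimizes the mean-squared error therefore converges to it in the $L^2$-distance with weight $p(x)$.
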